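# The Limits of Distributional Regret in Multi-Armed Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which gap-independent distributional regret bounds are achievable in multi-armed bandits and tabular reinforcement learning. We describe an algorithm by its *profile*: its worst-case regret quantile as a function of the confidence level and of the law of the optimal policy's return. We prove an explicit lower bound on the entire profile in terms of the algorithm's regret quantiles on instances whose optimal return is deterministic. The law enters only through its entropic risk premium. A risk-averse algorithm with a $1/N$ bonus matches this bound, using no moments beyond the mean when rewards are bounded below. This yields a complete class theorem: every algorithm is dominated by a member of our family, simultaneously for all return laws and all confidence levels $\delta\le1/8$. The domination holds up to an absolute constant in bandits, and up to logarithms and an additive $S^2A$ in reinforcement learning. We also construct an MDP on which EQO+ has regret $\Omega(\sqrt{SK})$ for every choice of its parameters, although $\tilde O(S^2)$ is achievable.

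**Keywords:** distributional regret, lower bounds, multi-armed bandit, reinforcement learning

## 1 Introduction

Lee and Oh (2026) bound the regret of their algorithm EQO+ at all confidence levels at once. For $S$ states, $A$ actions, $K$ episodes and bonus $c/N$, their gap-independent bound has the form

$$\tilde O\Big(\frac{W^*K\log(1/\delta)}{c}+cSA+S^2A\log\frac1\delta\Big),$$

provided $c$ exceeds a threshold proportional to $\log(1/\delta)$. Here $W^*$ is a sub-exponential variance proxy, maximized over all policies and states. They show that the dependence on $c$ is optimal for multi-armed bandits (MAB), and leave optimality in reinforcement learning (RL) open.

Such a bound could be improved in several ways. The noise assumption could be weakened, $W^*$ could be replaced by a smaller quantity, or the dependence on $\delta$ could be reshaped. A minimax lower bound for one noise class and one confidence level does not say which improvements are compatible. We answer this question for all of them together.

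**Main Contribution.**

- We lower-bound the regret quantiles of an arbitrary algorithm for *every* law of the optimal return (Theorem 1). The bound contains two obstructions. One extends the known trade-off between exploration and tail risk. The other acts in the opposite direction: making a loss very rare on riskless instances makes a loss typical on other instances.
- We prove that there is no further obstruction (Theorem 2 and Corollary 1). In MAB, the characterization holds up to absolute constants.
- We show that the trade-off involves the whole quantile curve, with a separate price at each confidence level (Corollary 3).
- We prove that no tuning of EQO+ attains these limits in RL (Theorem 3).

### 1.1 Related Works

**Lower bounds on regret tails.** Lattimore and Szepesvári (2020, Theorem 17.1) and Simchi-Levi et al. (2023) relate expected regret to its tail in bandits. Fan and Glynn (2025), Panda and Agrawal (2026), and Gupta et al. (2026) study tails on fixed bandit instances. Our first obstruction uses the change-of-measure idea of this literature, in which a good arm imitates a bad one. We embed it in the tree construction of Domingues et al. (2021).

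**Variance-dependent bounds.** The closest upper bound is that of Wei and Luo (2018). For bounded adversarial bandits, they use a second-order penalty to obtain expected regret governed by the variance of the best arm. The RL bounds of Zanette and Brunskill (2019) and Zhou et al. (2023) also depend on the variance of suboptimal behavior. Zamir et al. (2026) remove the logarithms from minimax expected regret in time-inhomogeneous RL. We do not improve their logarithmic dependence.

**Unknown reward scales.** Hadiji and Stoltz (2023) and Genalti and Metelli (2026) derive trade-offs between expected regret guarantees by hiding rare large rewards. We use similar two-point laws to specialize our theorem. To our knowledge, no earlier work characterizes the guarantees that are jointly achievable over return laws and confidence levels.

**Comparison with Lee and Oh (2025, 2026).** We borrow the $1/N$ bonus, the idea of quasi-optimism, and a quadratic potential for summing variances. Our Bellman update is the exponential one of Howard and Matheson (1972), although our objective remains expected reward. Its bounded upward influence resembles that of Catoni's (2012) estimator. Our way of combining confidence levels is related to the interval intersections of Devroye et al. (2016).

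## 2 Preliminaries

### 2.1 Markov Decision Process

An MDP has $S$ states, $A\ge2$ actions and horizon $H$. Successive visits to $(s,a)$ produce i.i.d. reward and next-state pairs $(R_i,s_i')$, with mean reward $r(s,a)$ and transition law $P(s,a)$. These sequences are independent across state-action pairs.

In episode $k$, the environment picks $s_1^k$ from a set $\mathcal S_{\rm init}$, possibly adaptively. The algorithm then picks a deterministic Markov policy $\pi^k$, possibly at random. We write $V_h^\pi,V_h^*,Q_h^*$ for the usual value functions, and

$$\mathrm{Reg}_M(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

An *instance* $M$ consists of the MDP, the initial-state rule and a designated optimal policy $\pi^*$. The number $K$ is fixed and known. For RL lower bounds against general algorithms, we assume $S\ge2$ and $H\ge2+\log_AS$.

### 2.2 Multi-Armed Bandits

MAB is the case $S=H=1$. We continue to write $K$ for the number of rounds.

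### 2.3 Definitions and Notations

Set $d=A-1$ in MAB and $d=(S-1)(A-1)$ in RL, so that $SA/4\le d\le SA$. Confidence levels lie in $(0,1/8]$. We abbreviate

$$L=\log(1/\delta),\qquad L'=\log(1/\delta'),\qquad \ell=\log(4HSAK).$$

The count $N^k(s,a)$ is the number of visits before episode $k$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 Distributional Regret Profiles

Following Lee and Oh (2026), let

$$\mathrm{Reg}_M(K,\delta)=\inf\{x:\mathbb P(\mathrm{Reg}_M(K)>x)\le\delta\}.$$

**Definition 1 (Risk premium).** For $G\sim\nu$ and $\lambda>0$, let

$$\mathrm{CE}_\lambda(G)=-\frac1\lambda\log\mathbb Ee^{-\lambda G},\qquad \rho_\nu(\lambda)=\mathbb EG-\mathrm{CE}_\lambda(G).$$

For an instance $M$, let $\rho_M(\lambda)$ be the premium of the total reward of $\pi^*$, maximized over $\mathcal S_{\rm init}$. We call $M$ *riskless* if $\rho_M\equiv0$.

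The premium is nonnegative and nondecreasing in $\lambda$. In a riskless instance the optimal return is deterministic, but other policies may be very noisy.

**Definition 2 (Profile and baseline).** Over a class $\mathcal M$ of instances, the *profile* and *baseline* of an algorithm are

$$F^{\rm Alg}(\nu,\delta)=\sup_{M\in\mathcal M:\ \rho_M\le\rho_\nu}\mathrm{Reg}_M(K,\delta),\qquad g^{\rm Alg}(\delta)=\sup_{M\in\mathcal M:\ \rho_M\equiv0}\mathrm{Reg}_M(K,\delta).$$

**Definition 3 (Budget and price).** A *budget* is a nonincreasing function $g$ on $(0,1/8]$ satisfying $\frac18\min\{K,d+L\}\le g(\delta)\le K$. Its *price* for a premium curve $\rho$ is

$$\Psi_g(\rho,\delta)=\sup_{\delta'\le1/8}\left[\frac K2\,\rho\left(\frac{dL\vee L'}{16\,g(\delta')}\right)-g(\delta')\right]_+ . \tag{1}$$

## 4 Assumptions

**Assumption 1.** All values satisfy $0\le V_h^\pi(s)\le1$, and all rewards satisfy $R\ge-1$.

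The first condition is the boundedness assumption of Lee and Oh, rescaled to $V_{\max}=1$. The second replaces their sub-exponential assumption. It permits arbitrarily heavy integrable upper tails, but excludes untruncated Gaussian noise. Some restriction on lower tails is necessary. An action that pays 1, except for a huge loss of probability much smaller than $1/K$, cannot be distinguished from one that always pays 1.

Fix $b\in[1,\infty]$. Let $\mathcal N$ be the set of laws on $[0,b]$ with mean at most 1. Let $\mathcal M$ be any class of instances satisfying Assumption 1 that includes all those with nonnegative rewards and total reward at most $b$. Thus our results cover both the usual bounded model ($b=1$) and the unrestricted model ($b=\infty$).

Table 1 translates familiar assumptions into bounds on the premium. The derivations are in Appendix C.

**Table 1.** Bounds on the risk premium.

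| Optimal return | Bound on $\rho(\lambda)$ | Range |
|---|---|---|
| $\sigma^2$-sub-Gaussian | $\lambda\sigma^2/2$ | $\lambda>0$ |
| Lee and Oh's Assumption 2 along $\pi^*$, with scale $V_\alpha$ and total variance proxy at most $W$ from every state and step | $4\lambda W$ | $\lambda\le\frac1{2V_\alpha}\wedge\frac1{\sqrt{8W}}$ |
| Nonnegative, with central $p$-th moment at most $w$, $1<p\le2$ | $1\wedge w\lambda^{p-1}$ | $\lambda\le\frac12$ |

## 5 Algorithm: REQO

We call the algorithm REQO, for risk-averse EQO. A *level* is a pair $(c,m)$ with bonus coefficient $c\ge1$ and risk tolerance $m\ge96$.

A level evaluates a policy $\pi$ as follows. Set $\hat V_{H+1}^{k,\pi}=0$. For a state $s$, let $N=N^k(s,\pi_h(s))$ and use the samples of that pair. Set $\hat V_h^{k,\pi}(s)=1$ if $N=0$, and otherwise

$$\hat V_h^{k,\pi}(s)=\operatorname{clip}_{[0,1]}\left(-m\log\Big(\frac1N\sum_{i=1}^Ne^{-(R_i+\hat V_{h+1}^{k,\pi}(s_i'))/m}\Big)+\frac cN\right). \tag{2}$$

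**Algorithm 1: REQO$(g)$.** Let $\kappa=1$ in MAB and $\kappa=\ell$ in RL.

1. Set $\tilde g(\delta)=g(\delta)+S^2A+L$. Set $B_j=2^j\tilde g(1/8)$ for $j=0,\dots,J$, where $J$ is the first index with $B_J\ge K$.
2. Choose $\delta_j\in\{\delta:\tilde g(\delta)\le B_j\}$ so that $L_j=\log(1/\delta_j)$ is at least half the supremum of $\log(1/\delta)$ over this set.
3. Define level $j$ by $c_j=96\kappa B_j/d$ and $m_j=96B_j/(d\vee L_j)$. Write $\hat V^{k,\pi,j}$ for its estimates.
4. In episode $k$, execute
$$\pi^k\in\arg\max_\pi\ \min_{0\le j\le J}\Big\{\hat V_1^{k,\pi,j}(s_1^k)+\frac{2B_j}K\Big\}.$$

Since $B_j\ge d\vee L_j$, these are valid levels.

**The single-level algorithm.** REQO$(c,m)$ simply maximizes (2). Because the update is monotone, this is ordinary backward value iteration. The general algorithm is efficient in MAB. We make no efficiency claim for it in RL.

## 6 Main Results

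### 6.1 A Lower Bound for Every Return Law

**Theorem 1.** For every algorithm, the baseline $g=g^{\rm Alg}$ is a budget. Moreover, for every $\nu\in\mathcal N$ and $\delta\le1/8$,

$$F^{\rm Alg}(\nu,\delta)\ \ge\ \max\{g(\delta),\ \Psi_g(\rho_\nu,\delta)\}.$$

The bound by $\Psi_g$ is witnessed by instances with one initial state whose optimal return has law exactly $\nu$.

**Discussion of Theorem 1.** The two numerators in (1) have different causes. The term $dL$ arises because an algorithm that loses at most $g(\delta')$ on riskless instances can spend only about $g(\delta')/d$ on a typical alternative. It therefore sometimes abandons a good one.

The term $L'$ arises because an algorithm that is almost never fooled by a lucky bad alternative must also distrust good ones. This loss occurs with probability greater than $1/2$. Hence the far tail on riskless instances constrains the typical regret on other instances.

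### 6.2 The Matching Upper Bound

**Theorem 2.** For every budget $g$, REQO$(g)$ satisfies, for all $M$ obeying Assumption 1 and all $\delta\le1/8$,

$$\mathrm{Reg}_M(K,\delta)\le3\Psi_g(\rho_M,\delta)+\begin{cases}C\,g(\delta)&\text{in MAB},\\ C\ell^2\big(g(\delta)+S^2A\big)&\text{in RL}.\end{cases}$$

The price is monotone in $\rho$. Applying Theorem 2 to the baseline of another algorithm, and then Theorem 1, gives our main conclusion.

**Corollary 1 (Complete class).** For every algorithm there is a budget $g$ such that, simultaneously for all $\nu\in\mathcal N$ and $\delta\le1/8$,

$$F^{{\rm REQO}(g)}(\nu,\delta)\le\begin{cases}C\,F^{\rm Alg}(\nu,\delta)&\text{in MAB},\\ C\ell^2\big(F^{\rm Alg}(\nu,\delta)+S^2A\big)&\text{in RL}.\end{cases}$$

**Discussion of Theorem 2 and Corollary 1.** Up to the displayed losses, a proposed bound on the profile is achievable if and only if it dominates $g+\Psi_g$ for some budget $g$. The competing algorithm may be tuned to a particular confidence level or return law, and it is dominated there as well. Once the baseline is chosen, one algorithm is best for all laws and all confidence levels.

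### 6.3 Corollaries for Specific Budgets

Define

$$\mathcal E(c,m,\delta)=\begin{cases}cA+m(A+L)&\text{in MAB},\\ \ell\big(cSA+m(SA\ell+L)+S^2A\ell\big)&\text{in RL}.\end{cases}$$

**Corollary 2 (Exponential tails).**

(i) If $0<3m\le B$ and $g^{\rm Alg}(\delta')\le B+mL'$ for all $\delta'$, then for all $\nu\in\mathcal N$ and $\delta\le1/8$,
$$F^{\rm Alg}(\nu,\delta)\ge\frac K2\rho_\nu\Big(\frac{dL}{32B}\vee\frac1{32m}\Big)-2B.$$

(ii) REQO$(c,m)$ satisfies
$$\mathrm{Reg}_M(K,\delta)\le\frac32K\rho_M\Big(\frac{2\log(2HS/\delta)}c+\frac1m\Big)+C\mathcal E(c,m,\delta).$$

Take $c\asymp B/(SA)$ and $m\le c$. Where $\rho(\lambda)\asymp w\lambda$, the optimal guarantee is, up to logarithms and $S^2A$,

$$B+m\log\frac1\delta+wK\Big(\frac1m+\frac{SA}B\log\frac1\delta\Big).$$

In particular, the coefficient $SA/B$ in Lee and Oh's RL bound is necessary. Their $W^*$ can be replaced by the variance of the optimal return, at the price of the two terms containing $m$.

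In MAB, the choice $c=m=96\vee\sigma\sqrt{K/A}$ gives $O(\sigma\sqrt{AK}\,L+A+L)$. This has the leading term conjectured by Lattimore and Szepesvári, and only the optimal arm needs to be sub-Gaussian.

The next corollary shows why a whole budget curve is needed.

**Corollary 3 (The price of one quantile).** Let $b=\infty$. Let $g$ be a budget for which $g(\delta')/(d\log8\vee L')$ does not increase as $\delta'$ decreases. Suppose $g^{\rm Alg}(\delta_0)\le\eta g(\delta_0)$ for some $\delta_0\le8^{-d}$ and $\eta\le1/20$. Then some $\nu\in\mathcal N$ satisfies

$$F^{\rm Alg}(\nu,1/8)\ge\frac{g(\delta_0)}{20},\qquad\text{whereas}\qquad\Psi_g(\rho_\nu,1/8)\le\eta g(\delta_0).$$

Thus removing a loss that had probability at most $\delta_0$ creates a loss of the same order at constant confidence elsewhere.

### 6.4 An Example for EQO+

EQO+ is greedy with respect to

$$Q_h^k=\big((\hat r^k+\hat P^kV_{h+1}^k)_++b_k(N^k)\big)\wedge1,\qquad b_k(N)=\frac{c_{1,k}}N\wedge\frac{c_{2,k}}{\sqrt N},$$

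where unvisited pairs have value 1. We assume that ties are broken in a fixed order.

**Theorem 3.** For every integer $q$ with $C\log K\le q\le K/76$, there is a riskless instance with $S=3q+5$, $A=2$, $H=5$, nonnegative rewards and total reward at most 1, with the following property. For all parameter sequences in $[0,\infty]$, EQO+ has regret at least $\sqrt{SK}/C$ with probability at least $3/4$.

**Discussion of Theorem 3.** On this instance, REQO$(96,96)$ has distributional regret $O(S^2\ell^2+\ell L)$. For $S\asymp\log K$, this is polylogarithmic in $K$.

For a constant $1/N$ coefficient, this failure in expected regret is specific to RL. Consider a bandit with nonnegative rewards whose optimal arm always pays $v$. Under the bonus $c/N$, the sum of $R-v$ over the pulls of any other arm never falls below $-c-1$. Wald's identity then bounds the expected regret by $A(c+1)$.

## 7 Proof Sketch

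The lower bound compares $\nu$ with its exponential tilt $\nu_\lambda$. The two directions of relative entropy between these laws produce the two terms in (1). We stop the experiment when the budget is exhausted, so that a single quantile of the baseline suffices.

For the upper bound, Lemma 1 shows that the $1/N$ bonus is optimistic for the certainty equivalent of $\pi^*$. Lemma 2 shows that no sequence of policies can remain overvalued by (2) for long, whatever their upper tails. Lemma 2 does not require greedy policies. We can therefore apply it to any one level of the max–min rule, chosen according to $\delta$.

In Theorem 3, the estimated value of a bad action exceeds its true value by at least the normalized distance of a high-dimensional random walk from the origin. The walk stays far from the origin, so this overestimate persists.

## 8 Conclusion

The achievable profiles are determined by a baseline quantile curve and the entropic risk premium of the optimal return. In RL, it remains open to determine the exact logarithmic factors, to remove the additive $S^2A$, and to implement the multi-level rule efficiently. Our profiles take the worst case over gaps, so a gap-dependent characterization is a separate question.

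## References

- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
- L. Devroye, M. Lerasle, G. Lugosi, R. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.
- O. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
- L. Fan, P. Glynn. The fragility of optimized bandit algorithms. *Oper. Res.*, 2025.
- A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next. *Math. Oper. Res.*, 2019.
- G. Genalti, A. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.
- P. Gupta, A. Sethi, S. Agrawal. Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055, 2026.
- H. Hadiji, G. Stoltz. Adaptation to the range in K-armed bandits. *JMLR*, 2023.
- R. Howard, J. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 1972.
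- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
- H. Lee, M. Oh. Unified framework of distributional regret in multi-armed bandits and reinforcement learning. COLT, 2026.
- S. Panda, S. Agrawal. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876, 2026.
- J. Pratt. Risk aversion in the small and in the large. *Econometrica*, 1964.
- D. Simchi-Levi, Z. Zheng, F. Zhu. Regret distribution in stochastic bandits. arXiv:2304.04341, 2023.
- C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- G. Zamir, V. Boone, M. Zurek, Y. Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
- A. Zanette, E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. ICML, 2019.
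- R. Zhou, Z. Zhang, S. Du. Sharp variance-dependent bounds in reinforcement learning. ICML, 2023.

## Appendix A. Proof of Theorem 1

### A.1 Hard Instances

Arrange $S-1$ states as an $A$-ary tree, filled level by level, with deterministic transitions and the root as initial state. Every action that is not a tree edge is an *exit*. It pays a reward and leads to the remaining state, which is absorbing. All other rewards are zero.

There are $(S-1)A-(S-2)=d+1$ exits and at most $2+\log_AS$ levels. Each policy therefore selects exactly one exit. In MAB, the exits are the arms. If all exit laws belong to $\mathcal N$, the instance belongs to $\mathcal M$.

We use two standard facts (see Garivier et al., 2019). Let $\mathbb P,\mathbb Q$ be the laws of a possibly stopped history under exit laws $(\nu_i)$ and $(\nu_i')$. If $N_i$ rewards are observed from exit $i$, then

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_i\mathbb E_{\mathbb P}[N_i]\,\mathrm{KL}(\nu_i\|\nu_i').$$

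Also, for any event $E$ of that history, $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\log(1/\mathbb Q(E))-\log2$. Consequently,

$$\mathbb P(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb Q(E)\ge\tfrac14e^{-2\mathrm{KL}(\mathbb P\|\mathbb Q)}. \tag{3}$$

### A.2 The Baseline Is a Budget

Monotonicity and $g\le K$ are immediate.

Let all exits pay zero, and put $t=K\wedge\lceil d/2\rceil$. Some exit is unused during the first $t$ episodes with probability at least $1-t/(d+1)\ge1/2$. Changing its reward to 1 shows that $g(\delta)\ge K\wedge(d/2)$.

Next let $B=g(\delta)<K/8$ and $t=\lfloor4B\rfloor$, so that $K\ge2t+1$. Let one exit pay 1 and the others $3/4$. With probability at least $7/8$, the special exit is chosen at least $K-t\ge t+1$ times.

Replace its reward by $\mathrm{Bernoulli}(1/2)$. The instance remains riskless. The first $t$ rewards of this exit equal 1 with probability $2^{-t}$, so it is still chosen $t+1$ times with probability at least $\frac782^{-t}$. On this event the regret is at least $(t+1)/4>B$. Hence $\frac782^{-t}\le\delta$, which gives $t\ge L$ because $\delta\le1/8$.

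Thus $g(\delta)\ge(K/8)\wedge(L/4)$. Together, the two bounds give $g(\delta)\ge\frac18\min\{K,d+L\}$.

### A.3 The Two Obstructions

The inequality $F^{\rm Alg}(\nu,\delta)\ge g(\delta)$ holds by definition. Fix $\delta'$ and put $B=g(\delta')$. It remains to show that

$$F^{\rm Alg}(\nu,\delta)\ge\frac K2\rho_\nu(\lambda)-B\qquad\text{for }\lambda\in\Big\{\frac{dL}{16B},\frac{L'}{16B}\Big\}. \tag{4}$$

Write $\rho=\rho_\nu(\lambda)$ and assume $\rho>0$, since otherwise (4) is trivial. Let $\nu_\lambda(dx)\propto e^{-\lambda x}\nu(dx)$, and let $\mu,\mu_\lambda$ be the means of $\nu,\nu_\lambda$. Direct calculation gives

$$\mathrm{KL}(\nu\|\nu_\lambda)=\lambda\rho,\qquad\mathrm{KL}(\nu_\lambda\|\nu)=\lambda(\mu-\rho-\mu_\lambda).$$

In particular $0\le\mu_\lambda\le\mu-\rho$, so $\nu_\lambda\in\mathcal N$. Put $v=\mu-\rho/2\in[0,1]$ and $\gamma=v-\mu_\lambda$. Then

$$\gamma\ge\rho/2,\qquad\mathrm{KL}(\nu_\lambda\|\nu)\le\lambda\gamma.$$

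In the instance $M_0$, one *safe* exit pays $v$ and the $d$ *risky* exits have law $\nu_\lambda$. This instance is riskless, and each risky episode costs $\gamma$.

For an integer $t$, let $E_t$ be the event that there are at most $t$ risky episodes. Stop the history when a risky exit is chosen for the $(t+1)$-st time, before its reward is observed. The stopped history determines $E_t$ and contains at most $t$ risky rewards.

**Case $\lambda=dL/(16B)$.** Take $t=\lfloor B/\gamma\rfloor$. By the definition of $B$, we have $\mathbb P_0(E_t)\ge7/8$. Some risky exit $i$ satisfies $\mathbb E_0N_i\le t/d$ in the stopped history. Let $M_i$ give this exit the law $\nu$. Then

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le t\lambda\gamma/d\le L/16.$$

By (3), $\mathbb P_i(E_t)\ge\frac14\delta^{1/8}>\delta$. The optimal return in $M_i$ has law $\nu$. On $E_t$, the regret is at least $(K-t)\rho/2\ge K\rho/2-B$. This proves (4).

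**Case $\lambda=L'/(16B)$.** Take $t=\lfloor2B/\rho\rfloor$. On $E_t^c$ the regret in $M_0$ exceeds $B$, so $\mathbb P_0(E_t^c)\le\delta'$. Let $M_+$ give every risky exit the law $\nu$. Then

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_0)\le t\lambda\rho\le L'/8.$$

If $\mathbb P_+(E_t^c)\ge1/2$, then (3) gives $\mathbb P_0(E_t^c)\ge\frac14(\delta')^{1/4}>\delta'$, a contradiction. Hence $\mathbb P_+(E_t)>1/2$. On this event the regret in $M_+$ is at least $(K-t)\rho/2\ge K\rho/2-B$. This proves (4) and the theorem. ∎

## Appendix B. Proof of Theorem 2

For a level $(c,m)$, let $\phi(x)=m(1-e^{-x/m})$. This function is increasing and concave. It satisfies $\phi(x)\le x$ everywhere and $\phi(x)\ge x/2$ on $[0,1]$. If $\hat C=-m\log(\frac1N\sum_ie^{-x_i/m})$, then

$$\phi(\hat C-u)=\frac1N\sum_{i=1}^N\phi(x_i-u)\qquad\text{for every }u. \tag{5}$$

We use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $e^x$ with probability at most $e^{-x}$.

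### B.1 Optimism for the Certainty Equivalent

**Lemma 1.** Let $\theta>0$ and $\lambda=2\theta+1/m$. With probability at least $1-HSe^{-\theta c}$, for all $k$ and $s\in\mathcal S_{\rm init}$,

$$\hat V_1^{k,\pi^*}(s)\ge V_1^*(s)-\rho_M(\lambda).$$

*Proof.* We first compare two utilities, in the manner of Pratt (1964). Regard $e^{-\theta\phi(x)}$ as a function of $y=e^{-\lambda x}$. Its derivative in $y$ is

$$\frac\theta\lambda\exp\big(\theta(2x-\phi(x))\big).$$

For $x\ge-2$ this increases with $x$, because $\phi'(x)\le e^{2/m}\le2$. The function is therefore concave in $y$. Jensen's inequality gives

$$X\ge-2,\quad\mathbb Ee^{-\lambda X}=1\quad\Longrightarrow\quad\mathbb Ee^{-\theta\phi(X)}\le1. \tag{6}$$

Set $U_{H+1}=0$. With $(R,s')$ drawn from $(s,\pi_h^*(s))$, define

$$u_h(s)=\mathrm{CE}_\lambda(R+U_{h+1}(s')),\qquad U_h(s)=u_h(s)\vee0.$$

Backward induction and Jensen's inequality give $0\le U_h\le V_h^*\le1$. Without the truncation at zero, this recursion computes the certainty equivalent of the return of $\pi^*$. Therefore $U_1\ge V_1^*-\rho_M(\lambda)$ on $\mathcal S_{\rm init}$.

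For each $(h,s)$, the variables $X_i=R_i+U_{h+1}(s_i')-u_h(s)$ satisfy the hypotheses of (6). By Ville's inequality and a union bound, with the stated probability,

$$\sum_{i\le N}\phi(X_i)\ge-c\qquad\text{for all }h,s,N.$$

Let $\hat C$ be formed from $x_i=R_i+U_{h+1}(s_i')$. By (5), $\hat C-u_h(s)\ge\phi(\hat C-u_h(s))\ge-c/N$. Monotonicity of (2) now gives $\hat V_h^{k,\pi^*}\ge U_h$ by backward induction. ∎

### B.2 The Cost of Overestimation

**Lemma 2.** Fix any algorithm, a level $(c,m)$, and $\delta\le1/8$. With probability at least $1-\delta/2$, the following holds. If $\varepsilon\ge0$ and $\hat V_1^{k,\pi^k}(s_1^k)\ge V_1^*(s_1^k)-\varepsilon$ for all $k\le K$, then

$$\mathrm{Reg}_M(K)\le\tfrac32K\varepsilon+C\mathcal E(c,m,\delta).$$

*Proof.* **Step 1: a pointwise inequality.** Let $\psi=\phi+\phi^2/(4m)$. We claim that

$$e^{\psi(x)/(8m)}\le1+\frac x{8m}\qquad(x\ge-2). \tag{7}$$

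Put $p=\phi(x)/m\in[-1/8,1)$ and $z=(p+p^2/4)/8$. Since $|z|\le5|p|/32$,

$$e^z\le1+z+z^2\le1+\tfrac18\big(p+\tfrac{57}{128}p^2\big).$$

On the other hand,

$$x/m=-\log(1-p)\ge p+p^2/2+p^3/3\ge p+\tfrac{11}{24}p^2.$$

As $57/128<11/24$, this proves (7). Concavity and $\phi'=1-\phi/m$ also give

$$\phi(x+y)\le\phi(x)+y-\phi(x)y/m\le\psi(x)+y+y^2/m. \tag{8}$$

**Step 2: concentration.** For a pair $(s,a)$, let

$$X_{i,h}=R_i+V_{h+1}^*(s_i')-Q_h^*(s,a),\qquad Z(s,a)=\frac1{8m}\max_h\sup_{N\ge0}\sum_{i\le N}\psi(X_{i,h}).$$

Each $X_{i,h}$ has mean zero and is at least $-2$. By (7) and Ville's inequality, $\mathbb P(Z>\log H+x)\le e^{-x}$.

For $D\in[-1,1]^S$, let $Y_i=D(s_i')-PD(s,a)$ and $v_D=\mathbb EY_i^2$. Define

$$Z'(s,a)=\frac1{32}\max_{0\le N\le KH}\ \sup_D\ \sum_{i\le N}\Big(Y_i+\frac{Y_i^2}m-\frac{v_D}{16}\Big).$$

For fixed $D$, use $|Y_i|\le2$, $m\ge96$, and $e^z\le1+z+z^2$ for $z\le1$, to get

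$$\mathbb Ee^{(Y_i+Y_i^2/m)/32}\le1+\frac{v_D}{32}\Big(\frac1{96}+\frac{(49/48)^2}{32}\Big)\le e^{v_D/512}.$$

Rounding $D$ to the grid of spacing $1/(KH)$ changes each summand in $Z'$ by at most $2/(KH)$. Ville's inequality and a union bound over the grid give

$$\mathbb P\big(Z'>S\log(3KH)+1+x\big)\le e^{-x}.$$

A tail bound $\mathbb P(T>z_0+x)\le e^{-x}$ for all $x\ge0$ implies $\mathbb Ee^{T/2}\le2e^{z_0/2}$. Different pairs have independent samples. Markov's inequality therefore shows that, with probability at least $1-\delta/3$,

$$\sum_{s,a}Z\le SA\log(4H)+2\log\frac6\delta,\qquad\sum_{s,a}Z'\le C(S^2A\ell+L). \tag{9}$$

**Step 3: one update.** Fix episode $k$, and write $\hat V=\hat V^{k,\pi^k}$ and $D_h=\hat V_h-V_h^*$. For $a=\pi_h^k(s)$, define

$$e_h(s)=\hat V_h(s)-r(s,a)-P\hat V_{h+1}(s,a),\qquad v_h(s)=\mathrm{Var}_{P(s,a)}(D_{h+1}).$$

Assumption 1 at step $H$ implies $r\ge0$, so $e_h\le1$. Suppose $N=N^k(s,a)\ge1$ and $e_h>c/N$. Then $\hat V_h(s)>0$, so the lower clipping in (2) is inactive. Equations (5) and (8), with $D=D_{h+1}$, yield

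$$\frac12\Big(e_h-\frac cN\Big)\le\frac1N\sum_{i\le N}\phi(X_{i,h}+Y_i)\le\frac{8mZ+32Z'}N+\frac{v_h}{16}.$$

Thus, whenever $N\ge1$,

$$\beta_h(s):=\Big((e_h(s))_+-\frac{v_h(s)}8\Big)_+\le\frac{c+16mZ(s,a)+64Z'(s,a)}N. \tag{10}$$

**Step 4: MAB.** Here $Z'=v_h=0$. Suppose arm $a$, with gap $\Delta_a$, is pulled $N+1$ times in total. At its last pull, $\Delta_a-\varepsilon\le e_1$. By (10),

$$(N+1)(\Delta_a-\varepsilon)\le1+c+16mZ(a).$$

This also holds for $N=0$. Summing over the pulled arms and applying (9) proves the MAB claim.

**Step 5: one RL episode.** Let $\mathbb E_k$ condition on the past, $s_1^k$ and $\pi^k$. These determine the functions $e_h,v_h,\beta_h$, which we now evaluate along the trajectory. Let $\tau$ be the first $h$ with $\sum_{j\le h}\beta_j\ge1$, or $H+1$ if there is none. Put

$$\xi_k=1\wedge\sum_{h\le H}\beta_h,\qquad x=\mathbb E_k\sum_{h<\tau}(e_h)_+,\qquad y=\mathbb E_k\sum_{h<\tau}\beta_h,\qquad p=\mathbb P_k(\tau\le H).$$

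Both $y$ and $p$ are at most $\mathbb E_k\xi_k$. Telescoping up to $\tau$ gives

$$\hat V_1-V_1^{\pi^k}\le x+p.$$

Let $f_h=1+D_h\in[0,2]$. Since $V_h^*\ge r+PV_{h+1}^*$, we have $f_h-Pf_{h+1}\le e_h$. Hence

$$v_h=Pf_{h+1}^2-(Pf_{h+1})^2\le Pf_{h+1}^2-f_h^2+4(e_h)_+.$$

Telescope again, using $\mathbb E_kf_\tau^2\le1+3p$ and $f_1^2\ge1+2D_1$, to obtain

$$\mathbb E_k\sum_{h<\tau}v_h\le3p-2D_1+4x.$$

Since $(e_h)_+\le\beta_h+v_h/8$, it follows that $x\le2y+\frac34p-\frac12D_1$. Therefore

$$V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\le-\tfrac32D_1(s_1^k)+4\mathbb E_k\xi_k. \tag{11}$$

**Step 6: summation.** Because $\xi_k\in[0,1]$, we have $\mathbb E_ke^{-\xi_k}\le e^{-\mathbb E_k\xi_k/2}$. With probability at least $1-\delta/6$,

$$\sum_k\mathbb E_k\xi_k\le2\sum_k\xi_k+2\log(6/\delta).$$

Call an episode exceptional if some pair receives its $2^j$-th visit during it, for some $j\ge0$. There are at most $SA(1+\log_2KH)$ such episodes. In any other episode, the $i$-th visit to a pair has $i\ge2$ and $N^k>i/2$. By (10),

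$$\sum_k\xi_k\le SA(1+\log_2KH)+2\log(KH)\sum_{s,a}(c+16mZ+64Z').$$

Combining these bounds with (9) and (11) proves the RL claim. ∎

### B.3 Combining the Levels

Fix $M$ and $\delta$, and write $\Psi=\Psi_g(\rho_M,\delta)$. Put $\theta=\log(4HS/\delta)/c_0$ and $\lambda_j=2\theta+1/m_j$. Since $c_j=2^jc_0$, Lemma 1 holds at all levels except with probability

$$HS\sum_{j\ge0}\Big(\frac\delta{4HS}\Big)^{2^j}\le\frac\delta2.$$

Using $\log(4HS/\delta)\le2\kappa L$, we get

$$\lambda_j\le\frac{5dL}{96B_0}+\frac{L_j}{96B_j}\le\frac{dL}{16B_0}\vee\frac{L_j}{16B_j}.$$

Apply (1) at $\delta'=1/8$ and at $\delta'=\delta_j$. Since $g(1/8)\le B_0\le B_j$ and $g(\delta_j)\le B_j$, monotonicity of $\rho_M$ gives

$$K\rho_M(\lambda_j)\le2\Psi+2B_j.$$

The max–min objective of $\pi^*$ is therefore at least $V_1^*(s_1^k)-2\Psi/K$. The selected policy scores at least as well, so for every $k$ and $j$,

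$$\hat V_1^{k,\pi^k,j}(s_1^k)\ge V_1^*(s_1^k)-\frac{2(\Psi+B_j)}K. \tag{12}$$

If $\tilde g(\delta)>B_J$, the regret is at most $K\le\tilde g(\delta)$. Otherwise choose the least $j$ with $\tilde g(\delta)\le B_j$. Then $B_j\le2\tilde g(\delta)$ and $L\le2L_j$. The definitions of $c_j$ and $m_j$, together with $SA\le4d$ and $S^2A\le B_j$, give $\mathcal E(c_j,m_j,\delta)\le C\kappa^2B_j$. Apply Lemma 2 at this level, using (12).

In both cases,

$$\mathrm{Reg}_M(K,\delta)\le3\Psi+C\kappa^2\big(g(\delta)+S^2A+L\big).$$

If $d+L>K$, then $K\le8g(\delta)$ and the theorem is trivial. Otherwise $d+L\le8g(\delta)$. This absorbs $L$, and in MAB it also absorbs $S^2A=A\le2d$. ∎

## Appendix C. Derivation of Table 1 and Proofs of the Corollaries

**Table 1.** The first row is the definition of sub-Gaussianity.

For the second row, write $G-V_1^*=\sum_h\zeta_h$ along $\pi^*$, where $\zeta_h=R_h+V_{h+1}^*(s_{h+1})-V_h^*(s_h)$. The assumption says that

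$$\mathbb E[e^{t\zeta_h}\mid s_h]\le e^{t^2\sigma_h^2(s_h)/2}\quad(|t|\le1/V_\alpha),\qquad\mathbb E\Big[\sum_{j\ge h}\sigma_j^2/2\,\Big|\,s_h\Big]\le W.$$

Put $a_h=2\lambda^2\sigma_h^2$ and $\alpha=4\lambda^2W\le1/2$. Let $w_h\le\alpha$ be the conditional mean of $\sum_{j\ge h}a_j$. Backward induction gives

$$\mathbb E\big[e^{\sum_{j\ge h}a_j}\mid s_h\big]\le\frac{1-\alpha+w_h}{1-\alpha},$$

because $e^a(y-a)\le y$ for $0\le y\le1$ and $a\ge0$. By Cauchy–Schwarz,

$$\mathbb Ee^{-\lambda\sum\zeta_h}\le\big(\mathbb Ee^{-2\lambda\sum\zeta_h-\sum a_h}\big)^{1/2}\big(\mathbb Ee^{\sum a_h}\big)^{1/2}\le(1-\alpha)^{-1/2}\le e^\alpha.$$

Hence $\rho(\lambda)\le4\lambda W$.

For the third row, use $e^{-x}\le1-x+|x|^p$ for $x\ge-1$, with $x=\lambda(G-\mathbb EG)$. Nonnegativity also gives $\rho\le\mathbb EG\le1$.

**Two-point laws.** For $\mu\le1$ and $\lambda\le1/2$, let $\nu$ equal $1/\lambda$ with probability $\lambda\mu$, and zero otherwise. By convexity, $-\log(1-(1-e^{-1})x)\le4x/5$ on $[0,1/2]$. Thus

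$$\rho_\nu(\lambda)\ge\mu/5,\qquad\mathrm{Var}(\nu)\le\mu/\lambda. \tag{13}$$

Its central $p$-th moment is at most $2\mu\lambda^{1-p}$. The third row is therefore tight within a factor of 10 when $b=\infty$.

**Proof of Corollary 2.** For (i), take $\delta'=e^{-B/m}$ in Theorem 1, so that $g^{\rm Alg}(\delta')\le2B$. For (ii), apply Lemma 1 with $\theta=\log(2HS/\delta)/c$, followed by Lemma 2. ∎

**Proof of Corollary 3.** Write $g_0=g(\delta_0)$ and $L_0=\log(1/\delta_0)$. Put $\lambda=L_0/(16\eta g_0)$. The baseline is a budget and $\eta g_0<K/8$, so $\eta g_0\ge L_0/8$. Hence $\lambda\le1/2$.

Take the law in (13) with $\mu=g_0/K$. Theorem 1 gives

$$F^{\rm Alg}(\nu,1/8)\ge g_0/10-\eta g_0\ge g_0/20.$$

In (1), the levels $\delta'\le\delta_0$ contribute nothing, because $K\rho_\nu\le g_0\le g(\delta')$. For $\delta'>\delta_0$, the assumption on $g$ bounds the argument of $\rho_\nu$ by $L_0/(16g_0)=\eta\lambda$. Table 1 and (13) give $K\rho_\nu(\eta\lambda)\le\eta g_0$. ∎

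## Appendix D. Proof of Theorem 3

**The instance.** Label the actions so that action 1 wins ties at the initial state $s_0$. Put $t_0=\lfloor K/76\rfloor$ and $\Delta=\frac1{24}\sqrt{q/t_0}$. The index $j$ ranges over $[q]$. Both actions behave identically unless distinguished below.

| State and action | Reward | Next state |
|---|---|---|
| $s_0$, action 1 (risky) | 0 | uniform $u_j$ |
| $s_0$, action 2 (safe) | $1/2+\Delta$ | $\bot$ |
| $u_j$, action 1 | 0 | $z_j$ |
| $u_j$, action 2 | 0 | $w_j$ |
| $w_j$ | $1/3$ | $z_j$ |
| $z_j$ | 0 | $x$ or $y$, equally likely |
| $x$ | $1/3$ | $\bot$ |
| $y$ | 0 | $y'$ |
| $y'$ | $2/3$ | $\bot$ |
| $\bot$ | 0 | $\bot$ |

With $H=5$, the direct route returns $1/3$ on $x$ and $2/3$ on $y$. The route through $w_j$ returns $2/3$ on $x$ and $1/3$ on $y$, because the episode ends before $y'$ pays. Both routes have mean $1/2$. The safe action is optimal, and every risky episode costs $\Delta$.

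**A random walk.** After $t$ risky episodes, let $T_{t,j}$ be the number of transitions $z_j\to x$ minus the number of transitions $z_j\to y$. Regardless of the algorithm's choices, $T_t$ is a simple random walk on $\mathbb Z^q$. We extend it beyond the last risky episode if necessary.

With $a=t/q$, we have $\mathbb ET_{t,j}^2=a$ and $\mathbb ET_{t,j}^4\le a+3a^2$. Hölder's inequality gives $\mathbb E|T_{t,j}|\ge a/\sqrt{1+3a}$, so

$$\mathbb E\|T_t\|_1\ge\tfrac12\min\{t,\sqrt{qt}\}.$$

Changing one step changes the norm by at most 2. McDiarmid's inequality gives

$$\mathbb P\Big(\|T_t\|_1<\tfrac14\min\{t,\sqrt{qt}\}\Big)\le e^{-\min\{t,q\}/32}.$$

Choose an absolute constant $t_1$ with $\sum_{t>t_1}e^{-t/32}\le1/12$. Except with probability $t_1^2/q$, the first $t_1$ steps use distinct coordinates, in which case $\|T_t\|_1=t$ for $t\le t_1$. For $q\ge C\log K$, both $t_1^2/q$ and $Ke^{-q/32}$ are at most $1/12$. Since $q\le t_0$, with probability at least $3/4$,

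$$\frac{\|T_t\|_1}{6t}\ge\Delta\qquad\text{for all }1\le t\le t_0. \tag{14}$$

**The algorithm's choices.** Assume (14). Consider an episode preceded by $t$ risky episodes, where $1\le t<t_0$. Let $t_j$ of them have passed through $u_j$.

The value estimate at $z_j$ is at least the count-weighted average of its empirical action values. Bonuses are nonnegative. Choosing the better of the two routes therefore gives, for $t_j>0$,

$$V_2^k(u_j)\ge\frac12+\frac{|T_{t,j}|}{6t_j}.$$

Averaging with weights $t_j/t$ and using (14), we obtain

$$Q_1^k(s_0,1)\ge\big(\tfrac12+\Delta+b_k(t)\big)\wedge1.$$

A safe episode uses only the pairs $(s_0,2)$, $(\bot,1)$ and $(\bot,2)$. If every pair it uses already has count at least $25t_0$, then expanding along its trajectory gives

$$Q_1^k(s_0,2)\le\big(\tfrac12+\Delta+5b_k(25t_0)\big)\wedge1.$$

Since $\sqrt N\,b_k(N)$ is nonincreasing, $b_k(t)\ge5b_k(25t_0)$. The algorithm would then choose the risky action, a contradiction. It also chooses the risky action when $t=0$.

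Consequently, until there have been $t_0$ risky episodes, every safe episode increments one of three counts that is below $25t_0$. There are at most $75t_0$ such episodes. Since $K\ge76t_0$, at least $t_0$ episodes are risky. The regret is at least

$$t_0\Delta=\frac{\sqrt{qt_0}}{24}\ge\frac{\sqrt{SK}}C.\qquad∎$$
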